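# Certifying Inference Cost on Unbounded Petri Nets: Finite Least-Intrusive Supervisors under Finite Precision and Boundedly Many Random Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies least-intrusive supervision of large language model (LLM) agents whose execution harness has infinitely many states. In the replanning closed loop of Gu and Zhu, a supervisor admits or refuses randomly proposed actions, and an optimal supervisor is known to be computable for bounded Petri nets. We remove boundedness for the cost that counts inference calls. We assume that probabilities and terminal costs take finitely many rational values, and that each firing sequence contains a bounded number of distinct random environment events. Tool outcomes treated in the worst case may occur any number of times. We prove that a finite optimal cost is then rational and attained by a safe nonblocking supervisor with a finite closed loop. Consequently, for every computable plant of this kind, it is decidable whether a safe nonblocking supervisor of expected cost at most $\theta$ exists. The problem is Ackermann-hard for ordinary Petri nets. For one plant with polynomial-time transitions, no algorithm for it can be proved to terminate in Peano arithmetic. It becomes undecidable if either assumption is dropped, or if an admitted call costs less than a refused one. Finally, when the unbounded places only hold consumable authorizations and the environment satisfies a cycle condition, we compute an optimal supervisor for all initial markings in doubly exponential time.

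## I. Introduction

An LLM agent acts through tool calls, and an execution harness decides which of them take effect. Consider an agent that collects approvals and spends them on deployments. Its harness must never let the deployments outnumber the approvals. It should also let the agent finish cheaply, since every refused call leads to another inference call.

Gu and Zhu [1] formalize both requirements on a Petri net. They introduce the *replanning closed loop* and call the expected cost of a supervisor its *intrusiveness*. They show that the maximally permissive safe supervisor can be arbitrarily more intrusive than necessary, and they synthesize a least-intrusive one by dynamic programming on the reachability set. This requires a bounded net with finite color sets. Yet one of their reasons for using Petri nets is that a monitor place counts any number of approvals. A harness that records queues, artifacts or the list of earlier calls is infinite as well.

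We ask whether intrusiveness can still be certified on an infinite plant. Specifically, the *certification problem* asks, for a rational $\theta$, whether some safe nonblocking supervisor has expected cost at most $\theta$. One would expect it to be undecidable. A supervised Petri net with forbidden markings can simulate a counter machine, so even the existence of a safe nonblocking supervisor is undecidable. Exploring more and more markings does not obviously help, since the resulting costs might converge to $\theta$ from above forever.

We show that, under two assumptions, such convergence is impossible when the cost counts inference calls. Our contributions are as follows.

First, we prove the existence of **finite certificates**. We assume finitely many rational probabilities and terminal costs, and at most $k$ distinct random environment firings on each path. Every bounded net with rational data satisfies both assumptions. If the optimal cost is finite, an optimal supervisor then confines the plant to finitely many markings (Theorem 1). Hence the certification problem is decidable for every such computable plant, including Turing-complete ones. For fixed transition names, numerical data, branching and $k$, the depth of the search is bounded in terms of $\theta$ alone (Theorem 2).

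Second, we give an **exact synthesis** procedure for nets whose unbounded places hold consumable authorizations. The environment may produce such marks at any time, but may not consume them or change the control state on a cycle that consumes them. The optimal cost then ignores all marks above an explicit cap, so that one finite table supervises every initial marking (Theorem 3).

Third, we establish the **limits of certification**. The problem is undecidable without either assumption of Theorem 1, and also for every rational admission cost below one (Theorem 4). Thus the two measures of intrusiveness in [1], inference calls and refusals, lie on opposite sides of decidability. In the decidable case, the problem is Ackermann-hard for ordinary Petri nets (Theorem 5). On one polynomial-time plant, it exceeds every time bound that is provably total in Peano arithmetic (Theorem 6).

Section II reviews related work, and Section III defines the loop on infinite plants. Sections IV–VI present the three contributions in order. Section VII gives an example, and Section VIII concludes.

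## II. Related Work

**Supervisory control.** Maximally permissive supervisors [2], monitor places [3] and optimal supervisors for finite plants [4] are classical. Ray [5] studies which safety policies a runtime gate can enforce on an LLM agent. The replanning closed loop and its threshold rule are due to [1], whose analysis uses finite stochastic shortest path theory [6]. The fact that optimal moves lower the cost-to-go also underlies label-setting algorithms for opportunistic routing [7].

**Infinite-state stochastic control.** Almost-sure reachability is undecidable for Markov decision processes (MDPs) induced by vector addition systems with two counters [8]. Optimal values can be approximated for decisive MDPs [9] and for the termination time of one-counter MDPs [10]. Exact threshold problems, however, are at least as hard as the Positivity problem for linear recurrences already with one counter [11], and they are undecidable for probabilistic programs [12]. Theorem 2 decides an exact threshold by restricting how cost and chance enter the loop, while leaving the computational power of the plant unrestricted. We know of no earlier result of this form. Theorem 3 adapts Rackoff's induction for coverability [13] from shortest paths to optimal stochastic supervisors.

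**Well-ordered sets of reals.** Erickson, Nivasch and Xu [14] proved that the *fusible numbers* are well-ordered and extremely dense. Friedman observed that well-ordering extends to sets generated by finitely many monotone operations; see Bufetov, Nivasch and Pakhomov [15, Prop. 2.1]. Lemma 2 adapts the arguments of [14], [15]. Those works concern values of finite terms, whereas our values come from infinite graphs with cycles, and a finite representation is what must be proved. Theorem 6 uses the density theorem of [14].

## III. Preliminaries

This section extends the replanning closed loop to infinite plants and derives its Bellman equation. We write $x^+=\max\{x,0\}$ and set $0\cdot\infty=0$. A set of reals is *well-ordered* if it contains no infinite strictly decreasing sequence.

### A. Plants and supervisors

**Definition 1.** A *plant* has a countable set $\mathcal Q$ of markings, disjoint subsets $\mathcal B$ and $\mathcal F$ of forbidden and terminal markings, and finite sets $T_c$ and $T_u$ of controllable and uncontrollable transitions. A terminal marking has a cost $g(M)\ge0$. A marking $M\notin\mathcal B\cup\mathcal F$ is *open* and has the following data:

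- for each $t\in T_c$, a list $\mathrm{Out}(M,t)$ of at most $r$ markings, called *outcomes*, which is empty if $t$ is not enabled;
- for each enabled $t\in T_u$, a successor $M_t$;
- a proposer $\pi(\cdot\mid M)$, which is a distribution on $T_c\cup\{\bot\}$, where $\bot$ stands for an invalid proposal;
- a number $\mu(M)\in[0,1]$, positive exactly when some $t\in T_u$ is enabled, and in that case a distribution $\rho(\cdot\mid M)$ whose support is the set of these transitions.

A controllable transition with $(1-\mu(M))\pi(t\mid M)=0$ is regarded as not enabled. The *label* of a marking is "forbidden", its terminal cost, or its triple $(\pi,\mu,\rho)$. A plant is *computable* if labels and successors can be computed from a marking.

A Petri net gives a plant with $r=1$, and we then also write $M_t$ for the outcome of $t\in T_c$. The case $r>1$ models tool results that cannot be refused and for which no distribution is assumed. A *path* is a sequence of firings of enabled transitions. It may repeat markings.

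**Definition 2.** A *supervisor* chooses, from the history so far, a set of enabled controllable transitions to admit. A *round* at an open marking $M$ proceeds as follows. With probability $\mu(M)$, the environment fires $t\sim\rho(\cdot\mid M)$ at no cost. Otherwise the agent proposes $t\sim\pi(\cdot\mid M)$. An admitted proposal costs $c_a\in[0,1]$, and an adversary selects its outcome. A refused proposal costs $1$ and leaves $M$ unchanged.

A run ends at its first non-open marking, and pays $g$ if this marking is terminal. A run that ends in $\mathcal B$ or never ends has infinite cost. Let $J_S(M)$ be the supremum over adversaries of the expected cost under $S$, and let $J(M)=\inf_S J_S(M)$.

A *state-feedback* supervisor depends only on the current marking. Its *closed loop* from $M_0$ consists of the markings reachable by uncontrollable firings and by admitted transitions with any outcomes. It is *safe* if this set avoids $\mathcal B$, and *nonblocking* if each of its markings has a closed-loop path to $\mathcal F$. The *certification problem* asks whether some safe nonblocking state-feedback supervisor has $J_S(M_0)\le\theta$.

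Unless stated otherwise, $c_a=1$, so that the cost counts inference calls.

### B. The Bellman equation

A plant is *active* if, under every supervisor and adversary, almost every run that never ends contains infinitely many proposals. We will verify this for both classes of plants studied below.

For $V\colon\mathcal Q\to[0,\infty]$, let $V(M,t)$ be the maximum of $V$ on $\mathrm{Out}(M,t)$. Set $V(M,t)=\infty$ if $t$ is $\bot$ or not enabled. Define $\mathcal TV=g$ on $\mathcal F$, $\mathcal TV=\infty$ on $\mathcal B$, and otherwise

$$
\mathcal TV(M)=\mu\sum_{t\in T_u}\rho(t)V(M_t)+(1-\mu)\Big[1+\sum_{t\in T_c\cup\{\bot\}}\pi(t)\min\{V(M),V(M,t)\}\Big],\tag{1}
$$

where $\mu,\rho,\pi$ are taken at $M$. Let $V_n=\mathcal T^n0$. A *threshold supervisor* for $V$ is a state-feedback supervisor that admits every $t$ with $V(M,t)<V(M)$ and no $t$ with $V(M,t)>V(M)$.

**Lemma 1.** Consider an active plant.

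(i) Let $\mathcal TV\le V$ and $V(M)<\infty$. Under any threshold supervisor $S$ for $V$, the number of calls so far plus the current value of $V$ is a supermartingale. Moreover, $S$ is safe and nonblocking from $M$, and $J_S(M)\le V(M)$.

(ii) The sequence $V_n$ increases to $J$, and $\mathcal TJ=J$.

*Proof.* (i) A marking with finite $V$ is not forbidden, and all its closed-loop successors have finite $V$. Hence $S$ is safe. The expected cost of a round plus the next value of $V$ is at most $\mathcal TV\le V$, which gives the supermartingale. The expected number of calls is therefore finite, and the run ends almost surely because the plant is active. Since $V\ge g$ on $\mathcal F$, Fatou's lemma gives $J_S(M)\le V(M)$. The same holds from every marking of the closed loop, so $S$ is nonblocking.

(ii) The operator $\mathcal T$ is monotone and commutes with increasing limits. Thus $V_n$ increases to a fixed point $V_\infty$, and $J\le V_\infty$ by (i). Conversely, conditioning on the first round shows by induction on $n$ that $V_n\le J_S$ for every supervisor $S$. ∎

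At an open marking with $J(M)<\infty$, the equation $\mathcal TJ=J$ reads

$$
(1-\mu)\sum_{t\in T_c}\pi(t)\big(J(M)-J(M,t)\big)^++\mu\sum_{t\in T_u}\rho(t)\big(J(M)-J(M_t)\big)=1-\mu.\tag{2}
$$

Let $S^\circ$ admit exactly the transitions with $J(M,t)<J(M)$. By Lemma 1, it is safe, nonblocking and optimal wherever $J$ is finite. Hence the certification problem asks whether $J(M_0)\le\theta$.

## IV. Finite Certificates

This section shows that $S^\circ$ has a finite closed loop and derives decidability. Every transition admitted by $S^\circ$ lowers $J$. Since $J$ is real-valued, this alone does not exclude an infinite path, and we must prove that its values are well-ordered.

### A. Assumptions

An *uncontrollable firing* is a pair $(M,t)$ with $t\in T_u$ enabled at $M$. Its *target* is $M_t$.

**Assumption A.** **A1**, *finite precision*: all labels belong to a finite set $\Lambda$ of labels with rational entries. **A2**, *boundedly many random events*: there is $k\in\mathbb N$ such that each path from $M_0$ contains at most $k$ distinct uncontrollable firings.

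**Remark 1.** A1 holds for a Petri net with finitely many rational terminal costs whose probabilities are rational and depend only on the set of enabled transitions. A2 holds for every bounded net, since repeated firings count once. It also holds if every uncontrollable transition spends a mark from a place that is never refilled.

A2 does not restrict the worst-case outcomes in $\mathrm{Out}(M,t)$. Nor does it restrict random tool results that the harness can inspect and discard, since a pair of a call and its result is then a proposal. A marking may contain the whole list of earlier firings, so the proposer may depend on this list. A retry, however, must be a fresh draw from the same distribution.

An open marking is a *trap* if it and all markings reachable from it are open and have $\mu=1$. No run from a trap ends, so we declare traps forbidden, which changes no cost. Under A2, every other open marking reaches, within $k$ uncontrollable firings, a marking that is not open or has $\mu<1$. Thus traps are recognized by a finite search. By A1, the probability of making a proposal or ending within $k+1$ rounds is then bounded away from zero, so the plant is active.

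Fix $T_c$, $T_u$, $r$ and $\Lambda$, with "forbidden" in $\Lambda$. Let $\mathcal C_k$ be the class of plants without traps that satisfy Assumption A with bound $k$ and whose markings are all reachable from their *root* $M_0$. Rooting such a plant at any of its markings, and discarding the unreachable ones, gives a member of $\mathcal C_k$ again.

**Definition 3.** A *certificate* is a function $V\colon\mathcal Q\to[0,\infty]$ with $\mathcal TV\le V$ whose *support* $\{M: V(M)<\infty\}$ is finite.

A certificate is checked by one inequality for each marking of its support. By Lemma 1, if $V(M_0)<\infty$, it proves safety, nonblocking and the bound $J_S(M_0)\le V(M_0)$ for its threshold supervisors.

### B. The optimal closed loop is finite

We first reduce well-ordering to the values that the environment can produce.

**Lemma 2.** Consider an active plant with finitely many labels. If the finite values of $J$ at targets of uncontrollable firings form a well-ordered set, then so do all finite values of $J$.

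*Proof.* Suppose that the set $X$ of finite values is not well-ordered. Let $x$ be the infimum of the limits of strictly decreasing sequences in $X$. Then $X$ meets $(x,x+\varepsilon)$ for every $\varepsilon>0$, so there are markings $M^i$ whose values decrease strictly to $x$.

By passing to a subsequence, we may assume that all $M^i$ have the same label. They are then open, since their values differ. Let $y_{i,t}=J(M^i,t)$ for $t\in T_c$, and $y_{i,t}=J(M^i_t)$ for each enabled $t\in T_u$. These numbers lie in $X\cup\{\infty\}$. We may further assume that, for each $t$, the sequence $(y_{i,t})_i$ is nondecreasing or strictly decreasing. Let $y_t$ be its limit.

Let $I$ consist of the enabled $t\in T_u$ and the $t\in T_c$ with $y_t<x$. For $t\in I$, the sequence is nondecreasing. This follows from the hypothesis if $t\in T_u$, and from the choice of $x$ if $t\in T_c$. Hence $y_{i,t}\le y_t$ for $t\in I$. For $t\in I\cap T_u$, the limit is finite, since Eq. (1) gives $\mu\rho(t)y_{i,t}\le J(M^i)$.

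Put $\lambda_t=(1-\mu)\pi(t)$ for $t\in T_c$ and $\lambda_t=\mu\rho(t)$ for $t\in T_u$. Taking the limit in Eq. (2) gives

$$\sum_{t\in I}\lambda_t(x-y_t)=1-\mu .$$

We have $\sum_{t\in I}\lambda_t>0$, directly if $\mu>0$ and by this identity if $\mu=0$. Since $J(M^i)>x$, Eq. (2) now yields

$$1-\mu\ \ge\ \sum_{t\in I}\lambda_t\big(J(M^i)-y_t\big)\ >\ \sum_{t\in I}\lambda_t(x-y_t)=1-\mu,$$

which is a contradiction. ∎

**Lemma 3.** Consider a plant in $\mathcal C_k$ with $J(M_0)<\infty$ whose finite values are well-ordered. Then the closed loop $R$ of $S^\circ$ from $M_0$ is finite. The function equal to $J$ on $R$ and to $\infty$ elsewhere is a certificate, and it is rational on $R$.

*Proof.* If $R$ is infinite, König's lemma gives an infinite closed-loop path without repeated markings. It contains at most $k$ uncontrollable firings. After the last of them, $J$ decreases strictly at every step, which is impossible.

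Let $V$ be the stated function, and let $M\in R$ be open. The set $R$ contains the uncontrollable successors of $M$ and all outcomes of the transitions with $J(M,t)<J(M)$. Every other $t$ has $V(M,t)\ge J(M,t)\ge J(M)$. Hence $\mathcal TV(M)=\mathcal TJ(M)=V(M)$, and $V$ is a certificate.

Finally, fix for each admitted transition an outcome that maximizes $J$. This gives a finite Markov chain on $R$ with rational data, which ends almost surely by Lemma 1. The linear system for its expected costs has a unique solution, which is rational, and $J$ solves it. ∎

To verify the hypothesis of Lemma 2, we use compactness of rooted graphs under local convergence. The *$n$-ball* of a plant consists of the markings at distance at most $n$ from the root, their labels, and the successor lists of those at distance less than $n$. A sequence of plants $\mathcal P_i$ *converges* to $\mathcal P$ if, for every $n$, their $n$-balls are eventually isomorphic to that of $\mathcal P$. These isomorphisms preserve roots, transition names and positions in lists, so they are unique. Each marking $M$ of $\mathcal P$ therefore has a counterpart $M^i$ in $\mathcal P_i$ for all large $i$.

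**Lemma 4.** Every sequence in $\mathcal C_k$ has a subsequence that converges to a member of $\mathcal C_k$. If $\mathcal P_i$ converges to $\mathcal P$, then $J(M)\le\liminf_iJ(M^i)$ for each marking $M$ of $\mathcal P$. Moreover, each certificate of $\mathcal P$ is a certificate of $\mathcal P_i$ for all large $i$.

*Proof.* There are finitely many $n$-balls up to isomorphism. A diagonal argument gives a subsequence along which every $n$-ball is eventually constant, and the union of these balls is a plant. It satisfies A2 because each finite path lies in a ball. It has no traps because their absence is witnessed within $k$ steps of each marking.

The number $V_n(M)$ is determined by a ball. Thus $V_n(M)=V_n(M^i)\le J(M^i)$ for all large $i$, and Lemma 1(ii) gives the inequality. The support of a certificate and its successors also lie in a ball, which proves the last claim. ∎

We can now state the main result.

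**Theorem 1** (finite least-intrusive closed loop). Suppose that $c_a=1$ and that Assumption A holds. If $J(M_0)<\infty$, then the safe, nonblocking and least-intrusive supervisor $S^\circ$ reaches only finitely many markings. The cost $J(M_0)$ is rational, and there is a certificate with $V(M_0)=J(M_0)$. Moreover, the set $X_k$ of finite values $J(M_0)$ over all plants in $\mathcal C_k$ is well-ordered.

*Proof.* By Lemma 3, it suffices to prove the last claim. We use induction on $k$. Let $Y_k$ be the set of finite values at targets of uncontrollable firings, over all plants in $\mathcal C_k$.

We first note that $X_k$ is well-ordered if $Y_k$ is. Indeed, a strictly decreasing sequence in $X_k$ involves countably many plants, and Lemma 2 applies to their disjoint union. Since $Y_0=\emptyset$, this settles $k=0$. Now let $k\ge1$, and suppose that $X_{k-1}$ is well-ordered.

*Step (i): every target of finite value has an exact certificate.* Consider a plant in $\mathcal C_k$, rooted at the source of an uncontrollable firing $e=(M_0,t)$ whose target $N$ has finite value. Let $e'$ be an uncontrollable firing reachable from $N$, with target $N'$.

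If $M_0$ is reachable from $N'$, then $e'$ lies on a closed path through $M_0$. Such paths can be concatenated, so A2 allows at most $k$ firings $e'$ of this kind. Otherwise no path from $N'$ contains $e$. Each such path extends a path from $M_0$ that does contain $e$, so the plant rooted at $N'$ belongs to $\mathcal C_{k-1}$.

In the plant rooted at $N$, the finite values at targets therefore lie in the union of $X_{k-1}$ and a finite set. This union is well-ordered. Lemmas 2 and 3 give a certificate with $V(N)=J(N)$.

*Step (ii): $Y_k$ is well-ordered.* Suppose that targets $N^i$, in plants $\mathcal P_i\in\mathcal C_k$, have values that decrease strictly to $y$. Root each plant at the source of the corresponding firing. By Lemma 4, we may assume that these firings use the same transition and that $\mathcal P_i$ converges to some $\mathcal P\in\mathcal C_k$. The corresponding target $N$ in $\mathcal P$ has $J(N)\le y$. Step (i) gives a certificate with $V(N)\le y$. For large $i$, it is a certificate of $\mathcal P_i$, so $J(N^i)\le y$ by Lemma 1. This is a contradiction. ∎

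Theorem 1 shows that, under Assumption A, boundedness of the closed loop follows from optimality. No supervisor, with or without memory, saves any expected cost by using infinitely many markings.

### C. Decidability

Value iteration eventually refutes every false bound. By Theorem 1, every true bound has a certificate, even when it holds with equality.

**Theorem 2** (certification). Let $c_a=1$. There is an algorithm that decides the certification problem for every computable plant satisfying Assumption A. If the answer is positive, it returns a rational certificate with $V(M_0)\le\theta$, and hence a suitable supervisor with a finite closed loop. It inspects only markings within a distance of $M_0$ that is bounded in terms of $\theta,k,r,\Lambda,T_c$ and $T_u$.

*Proof.* For $n=1,2,\dots$, compute the $n$-ball, declaring traps forbidden, and perform two tests.

1. If $V_n(M_0)>\theta$, answer no.
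2. If a certificate with $V(M_0)\le\theta$ is supported on markings at distance less than $n$, return it.

For each of the finitely many possible supports, the second test is a Boolean combination of linear inequalities with rational coefficients. It is therefore decidable, and it has a rational solution if it has any.

Both answers are correct by Lemma 1. If $J(M_0)>\theta$, the first test eventually succeeds by Lemma 1(ii). Otherwise the second eventually succeeds by Theorem 1.

Suppose that, for a fixed $\theta$, plants $\mathcal P_i\in\mathcal C_k$ need more than $i$ iterations. By Lemma 4, a subsequence converges to some $\mathcal P\in\mathcal C_k$. The argument above does not use computability, so one of the tests succeeds on some $n$-ball of $\mathcal P$. It then succeeds on the $n$-ball of infinitely many $\mathcal P_i$, a contradiction. Recognizing traps adds at most $k$ to the distance inspected. ∎

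Theorem 2 covers nets with inhibitor or reset arcs, and colored nets with infinite color sets and finitely many actions, provided that they are computable and satisfy Assumption A. The sets $\mathcal B$ and $\mathcal F$ may be arbitrary decidable sets.

## V. Exact Synthesis for Consumable Authorization

Theorem 2 meets any feasible bound from one initial marking. In general, the optimum itself cannot be computed exactly (Remark 3). In this section, we compute it for all markings when the unbounded places serve only as authorizations.

**Definition 4.** An *authorization net* has markings $(q,z)$, where $q$ lies in a finite set $C$ of *control states* and $z\in\mathbb N^d$ gives the marks in $d$ unbounded places. For each $q$ and $t$, there is at most one *edge*, given by a control state $q'$ and vectors $\mathrm{Pre},\mathrm{Post}\in\mathbb N^d$. It is enabled if $z\ge\mathrm{Pre}$, and leads to $(q',z-\mathrm{Pre}+\mathrm{Post})$. The edge is *consuming* if $\mathrm{Pre}\ne0$. Labels are rational and depend only on $q$.

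The control state represents the marking of the bounded places, and $d=0$ gives the bounded nets. Let $W\ge1$ bound the entries of all vectors $\mathrm{Pre}$.

**Assumption B.** **B1**: no uncontrollable edge is consuming. **B2**: no closed walk of the control graph contains both a consuming edge and an uncontrollable edge between distinct control states.

Assumption B lets approvals arrive at random any number of times, so it does not imply A2. By B1, being a trap depends only on the control state. After traps are declared forbidden, the plant is active as in Section IV-A. We write $z\wedge c$ for the vector with entries $\min\{z_p,c\}$.

**Theorem 3** (cap on authorizations). Let $c_a=1$, consider an authorization net satisfying Assumption B, and put $c=(2W|C|)^{(d+1)!}$. Then

$$J(q,z)=J(q,z\wedge c)\qquad\text{for all }(q,z).\tag{3}$$

The supervisor that admits an enabled $t$ exactly when $J(M_t)\le J(M)$ depends only on $q$ and $z\wedge(c+W)$. From every marking of finite cost, it is safe, nonblocking and maximally permissive among the least-intrusive state-feedback supervisors. Both $J$ and this supervisor are computable in time polynomial in $c^d$ and the size of the input.

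*Proof.* For $I\subseteq\{1,\dots,d\}$, let $\mathcal P_I$ be the plant obtained by deleting the unbounded places outside $I$, and let $J^I$ be its optimal cost. An edge is still called consuming if it is so in the original net. By B1, adding marks or deleting a place can only enable more controllable edges. Induction on $V_n$ then shows that $J^I$ is nonincreasing in $z$ and that $J^{I\setminus\{p\}}\le J^I$.

Consider the supervisor $S^\circ$ of $\mathcal P_I$, started at a marking of finite cost. No run fires consuming edges twice from the same marking. Otherwise the segment between the two visits would follow a closed walk with a consuming edge. By B1 and B2, its uncontrollable firings only add marks, so they do not increase $J^I$. Its controllable firings, of which there is at least one, strictly decrease $J^I$. This is impossible on a closed path.

Put $\ell_0=|C|$ and $\ell_i=|C|(W\ell_{i-1})^i+\ell_{i-1}$. We claim that, if $|I|=i$, each marking of $\mathcal P_I$ of finite cost has an optimal supervisor under which every run has at most $\ell_i$ consuming firings. For $i=0$, the supervisor $S^\circ$ suffices.

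For $i\ge1$, follow $S^\circ$ until some place $p\in I$ holds at least $W\ell_{i-1}$ marks. At most $|C|(W\ell_{i-1})^i$ consuming firings occur before that time. Then switch to the supervisor given by induction for $I\setminus\{p\}$. The place $p$ never blocks it, since it admits at most $\ell_{i-1}$ consuming firings. Its cost is $J^{I\setminus\{p\}}\le J^I$. Optional stopping of the supermartingale in Lemma 1 shows that the combined supervisor is optimal, which proves the claim.

The recurrence gives $W\ell_i\le 2W|C|(W\ell_{i-1})^i$, and hence $W\ell_d\le c$. The supervisor given by the claim at $(q,z)$ can therefore be copied from $(q,z\wedge c)$ at the same cost. Together with monotonicity, this proves Eq. (3), including the case of infinite cost.

Now replace each successor $(q,z)$ by $(q,z\wedge c)$. This gives an active plant with $|C|(c+1)^d$ markings and optimal cost $\hat J$. By Eq. (3), $J$ is a fixed point of its Bellman operator, so $\hat J\le J$. By monotonicity, its value iterates are at least $V_n$, so $\hat J\ge J$. This finite stochastic shortest path problem is solved in polynomial time by removing the markings of infinite cost and using linear programming, as in [1].

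Finally, the stated supervisor is a threshold supervisor for $J$, so Lemma 1 applies. By Eq. (3), its decisions are determined by $q$ and $z\wedge(c+W)$. Suppose that another state-feedback supervisor admits a transition with $J(M_t)>J(M)$ at a marking $M$ of its closed loop. Its cost at $M$ then exceeds $J(M)$. Since $M$ is reached with positive probability, that supervisor is not least intrusive. ∎

**Remark 2.** For fixed $d$, the running time is polynomial in $|C|$, $W$ and the input size. A doubly exponential dependence on the size of the net cannot be avoided if the closed loop is listed explicitly. Indeed, Lipton's construction [16] gives nets of size polynomial in $m$ whose target control state is reachable only by paths of length at least $2^{2^m}$.

## VI. Limits of Certification

This section shows that Theorem 2 fails without A1, A2 or $c_a=1$, and then gives two lower bounds for the decidable case.

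We begin with a lemma that verifies a candidate cost function. Consider a plant with $r=1$, no forbidden markings and any $c_a\in[0,1]$, and put $s=1-c_a$. Let $V$ be a bounded function on the reachable markings, with $V=g$ on $\mathcal F$. Define the *gain* of an enabled $t\in T_c$ and the *slack* of an open marking by

$$G(M,t)=V(M)+s-V(M_t),$$

$$\Delta(M)=(1-\mu)\Big[1-\sum_t\pi(t)G(M,t)^+\Big]+\mu\Big[\sum_t\rho(t)V(M_t)-V(M)\Big].$$

Let $S^+$ admit exactly the transitions of positive gain.

**Lemma 5.** Suppose that $\Delta\ge0$ and that runs under $S^+$ end almost surely. If $\Delta$ vanishes on the closed loop of $S^+$, then $J(M_0)=J_{S^+}(M_0)=V(M_0)$. Otherwise $J(M_0)>V(M_0)$.

*Proof.* Call the expected cost of a round plus the expected change of $V$ the *loss* of that round. The loss is at least $\Delta(M)$, with equality under $S^+$. If a transition $t$ of positive gain is not admitted, the loss is at least $(1-\mu)\pi(t)G(M,t)$. For a supervisor whose runs end almost surely, telescoping and the boundedness of $V$ show that $J_S(M_0)-V(M_0)$ is the expected total loss. This proves the first claim.

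For the second, fix a closed-loop path of $S^+$ to a marking of positive slack. Let $p>0$ be the product of the probabilities of its steps. Let $\eta>0$ be the minimum of that slack and the numbers $(1-\mu)\pi(t)G(M,t)$ along the path. Under any supervisor, with probability at least $p$, the run follows the path either to its end or to a marking where its next transition is not admitted. In both cases, a loss of at least $\eta$ occurs. Thus $J(M_0)\ge V(M_0)+p\eta$. ∎

### A. Undecidability

**Theorem 4.** The certification problem is undecidable in each of the following cases:

(a) $c_a$ is any fixed rational in $[0,1)$, and the plant is an authorization net with $d=7$ and no uncontrollable transitions;

(b) $c_a=1$, and the plant is an authorization net with $d=7$ that satisfies A1 and B1, but not necessarily A2 or B2;

(c) $c_a=1$, and the plant is computable and has no uncontrollable transitions, but need not satisfy A1.

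*Proof.* We reduce from the non-halting problem for two-counter machines started with empty counters [17].

For (c), take markings $M^j$, $j\ge0$, with $V(M^j)=2+2^{-j}$. One transition ends the run at cost $0$ and has probability $(1-2^{-j-2})/(2+2^{-j})<\frac12$. Another has probability $\frac12$ and leads to $M^{j+1}$, unless the machine has halted after $j$ steps. Both gains are positive, and the slack is zero except where the second transition is disabled. By Lemma 5, $J(M^0)\le3$ if and only if the machine never halts.

We treat (a) and (b) together, with $\sigma=s$ in (a) and $\sigma=4$ in (b). The net has places $z_1,z_2$, initially empty, and $w,x_1,y_1,x_2,y_2$, with one mark each. We use these symbols also for their contents. The supervisor may falsely claim that $z_i=0$. The claim will be penalized because $2^{-(w+z_i)}+2^{-(w-z_i)}$ is smallest at $z_i=0$.

*Audits.* For a place $p$ and a rational $A\ge4$, we build a control state $\mathrm{audit}(p,A)$ with zero slack and $V=A+\sigma2^{-m}$, where $m=M(p)$. It has two controllable transitions, each of probability $\frac12$.

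In (a), the first spends a mark of $p$ and stays in the audit. The second ends the run at cost $A-2+2s$. Their gains are $s(1-2^{-m})$ and $2-s(1-2^{-m})$. Hence the slack is zero, also for $m=0$.

In (b), the first spends a mark of $p$ and enters a state with $\mu=1$. From there, the environment returns to the audit or ends the run at cost $A-4$, with equal probabilities. We define $V$ at this state as the corresponding average. The second transition ends the run at cost $A+2$. For $m\ge1$, the gains are $2$ and $4\cdot2^{-m}-2\le0$. For $m=0$, only the second is enabled, with gain $2$. Again the slack is zero.

*Instructions.* An increment instruction has one branch, a test has a decrement branch and a zero branch, and the halting instruction has none. Each instruction and each branch is a control state. From an instruction, each of its branches and $\mathrm{audit}(w,4+s)$ is proposed with probability $\frac13$. The remaining probability goes to $\bot$. Entering a decrement branch spends a mark of the tested counter. The other branches are always enabled. At an instruction, put

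$$V=7+\tfrac{10}{11}u,\qquad u=\sigma2^{-w}.$$

*Branches.* A branch has three equally likely transitions. They are controllable in (a), and uncontrollable with $\mu=1$ in (b). The first moves to the next instruction and performs the increment, if any. It also adds $1$ to $w$, $1+e_i$ to $x_i$ and $1-e_i$ to $y_i$, where $e_i\in\{-1,0,1\}$ is the effect of the branch on counter $i$. Thus $x_i=w+z_i$ and $y_i=w-z_i\ge1$ at every instruction.

The other two transitions enter $\mathrm{audit}(p,A')$ and $\mathrm{audit}(p',A')$. Here $(p,p')=(x_i,y_i)$ for a zero branch of counter $i$, and $p=p'=w$ otherwise. We take $A'=\frac{11}2+3s$ in (a) and $A'=7$ in (b). At a branch, put

$$V=7+s+v,\qquad v=\tfrac13\Big(\tfrac5{11}u+\sigma2^{-M(p)}+\sigma2^{-M(p')}\Big).$$

Then $v=\frac9{11}u$, except at a zero branch entered with $z_i\ge1$. At such a false branch, $v\ge\frac13(\frac5{11}+\frac52)u>\frac{10}{11}u$.

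*Slack.* In (b), the value of a branch is the average of the values of its successors. In (a), its three gains are

$$2s+v-\tfrac5{11}u,\qquad \tfrac32-s+v-s2^{-M(p)},\qquad \tfrac32-s+v-s2^{-M(p')}.$$

They are positive and sum to $3$. Thus branches have zero slack in both cases.

At an instruction, the audit has gain $3-u/11>0$, the branch that the machine takes has gain $u/11$, and a false zero branch has negative gain. The slack is therefore $u/33$ at the halting instruction and zero at the others. The instructions reached under $S^+$ are exactly those on the run of the machine.

The function $V$ is bounded. Under $S^+$, a run from any marking ends within three rounds with probability at least $1/12$. By Lemma 5, $J(M_0)\le7+5\sigma/11$ if and only if the machine never halts. ∎

Case (a) includes $c_a=0$, where intrusiveness counts refusals. Its nets satisfy both Assumptions A and B, so it also shows that Theorem 3 needs $c_a=1$.

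### B. Ordinary Petri nets

Under the hypotheses of Theorem 1, a machine cannot be simulated forever along transitions that lower $J$. The next theorem shows that it can be simulated for an Ackermannian number of steps. We use the class ACKERMANN of [18], with primitive recursive reductions.

**Theorem 5.** For $c_a=1$, the certification problem is ACKERMANN-hard for Petri nets without colors, inhibitor arcs or uncontrollable transitions that satisfy A1 and have an upward-closed set $\mathcal B$.

*Proof.* We first allow zero tests and exchanges of counters, and remove them at the end.

*The clock.* For $d\ge2$, take counters $(n_1,\dots,n_{d+1})$, initially $(d,0,\dots,0)$. A *tick* selects the largest $i\le d$ with $n_i>0$. It decrements $n_i$, adds $d+1$ to $n_{d+1}$, and then exchanges $n_{i+1}$ and $n_{d+1}$. The clock has *expired* if there is no such $i$.

Put $a_j=n_1+\dots+n_j$. A tick keeps $a_j$ for $j<i$, decrements $a_i$, and replaces every $a_j$ with $j>i$ by $a_{d+1}+d$.

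Start with $n_i=m$ and all later counters zero, and let $H_i(m)$ be the content of $n_{d+1}$ when $n_i,\dots,n_d$ are next all zero. Then $H_d(m)=(d+1)m$, and $H_i(m)$ is the $m$-th iterate of $x\mapsto H_{i+1}(x+d+1)$ at $0$. Define $\mathrm{Ack}_1(m)=2m$, and let $\mathrm{Ack}_{j+1}(m)$ be the $m$-th iterate of $\mathrm{Ack}_j$ at $1$. Induction gives $H_i(m)\ge\mathrm{Ack}_{d+1-i}(m)$ for $m\ge1$. Each tick adds $d$ to $a_{d+1}$, so the clock makes at least $\mathrm{Ack}_d(d)/d-1$ ticks.

*The potential.* Let $\Phi=\sum_{j=1}^{d+1}2^{-j-a_j}<1$, and let $\Phi'$ be its value after a tick. The $i$-th term grows by $2^{-i-a_i}$, which exceeds the sum of all later terms. Hence $\Phi'>\Phi$. Moreover,

$$2\Phi-\Phi'=\sum_{j=1}^{d+1}\kappa_j2^{-a_j},\qquad 0\le\kappa_j\le1.\tag{4}$$

The coefficients depend only on $i$. They are $\kappa_j=2^{-j}$ for $j<i$, $\kappa_i=0$, $\kappa_j=2^{1-j}$ for $i<j\le d$, and $\kappa_{d+1}=2^{-d}(1-\sum_{j=i+1}^{d+1}2^{-j})$. For an expired clock, set $\Phi'=\Phi$ and $\kappa_j=2^{-j}$, so that Eq. (4) still holds.

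*Countdowns.* A countdown with $m$ marks and parameter $\kappa\in[0,1]$ has $V=2-\kappa2^{-m}$ and two equally likely transitions. One ends the run at cost $0$. The other removes a mark or, if $m=0$, ends the run at cost $2-2\kappa$. Their gains are $2-\kappa2^{-m}$ and $\kappa2^{-m}$, so the slack is zero.

*The simulation.* A *main* marking holds the clock and a configuration of a two-counter machine $Z$. It has $V=4-\Phi/(d+1)$. The transition $t_0$ has probability $\frac12$ and performs one tick and one step of $Z$. It is disabled if the clock has expired or $Z$ has halted. For $1\le j\le d+1$, the transition $t_j$ has probability $1/(2d+2)$. It starts a countdown with parameter $\kappa_j$ on the $a_j$ marks in $n_1,\dots,n_j$.

All these gains are positive. By Eq. (4),

$$\sum_{j=1}^{d+1}\pi(t_j)G(M,t_j)=1-\frac{\Phi'-\Phi}{2d+2},$$

while an enabled $t_0$ contributes $(\Phi'-\Phi)/(2d+2)$. Thus the slack is positive exactly when $Z$ has halted and the clock has not expired, and it is zero otherwise. Runs under $S^+$ end almost surely. By Lemma 5, $J(M_0)\le V(M_0)$ if and only if $Z$ does not halt before the clock expires.

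Counter machines simulate Turing machines with elementary overhead. From an instance of any problem in ACKERMANN, we can therefore compute $Z$ and $d$ primitive recursively such that $Z$ never halts on a positive instance and halts before the clock expires on a negative one.

*Removing tests and exchanges.* We represent control states by places that share one mark. Exchanges are handled by storing a permutation of the counters in the control state.

Let $\nu=2^{d+3}$. Replace each transition by $\nu$ copies, one for each guess of which counters are empty. Each copy receives $1/\nu$ of the probability, and a copy for which the original transition would be disabled is replaced by $\bot$. A copy requires a mark in each counter guessed nonempty, applies the update that corresponds to its guess, and records the guess and the update in the control state. The new marking is forbidden if a counter guessed empty holds more than the amount just added. This condition is upward closed.

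Only the correct guess is enabled and avoids $\mathcal B$, so a supervisor of finite cost admits no other. Multiply all terminal costs and $V$ by $\nu$. The slack of the remaining plant is unchanged, and the equivalence above holds with $\theta=\nu V(M_0)$. ∎

### C. Polynomial-time plants

A plant is *polynomial-time* if its markings are strings whose labels and successors are computable in polynomial time. It can be viewed as a colored net with one mark whose color is a string.

The *fusible numbers* form the least set that contains $0$ and contains $(y+z+1)/2$ whenever it contains $y$ and $z$ with $|y-z|<1$. It is closed under adding $1$. We use two published facts, in which $F_{\varepsilon_0}$ is the fast-growing function at the ordinal $\varepsilon_0$.

- The fusible numbers form a closed, well-ordered set. For $n\ge8$, the largest gap $\Gamma(n)$ between consecutive fusible numbers in $[n,\infty)$ satisfies $1/\Gamma(n)\ge F_{\varepsilon_0}(n-7)$ [14, Lemmas 2.3 and 2.4, Theorem 1.2].
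- Every function that is provably total in Peano arithmetic (PA) is eventually dominated by $F_{\varepsilon_0}$ [19].

**Theorem 6.** There is a polynomial-time plant with $c_a=1$, $r=1$, $g=0$, two equally likely controllable transitions and no uncontrollable ones, with the following property. No algorithm that decides its certification problem, given $M_0$ and an integer $\theta$, has a running time bounded by a provably total function of PA. In particular, PA does not prove that any such algorithm always terminates.

*Proof.* Put $\varphi=J/2$. Suppose that the two successors of a marking have $\varphi$-values $y$ and $z$, not both infinite, where $\infty$ also represents a disabled transition. By Eq. (2), the marking has value

$$f(y,z)=\min\{y+1,\ z+1,\ (y+z+1)/2\}.$$

We will construct a marking whose value exceeds an integer by an extremely small amount, although each transition is easy to compute.

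*Step (i): values of low depth.* Let $E_0=\mathbb N$ and $E_{h+1}=E_h\cup f(E_h\times E_h)$. The elements of $E_h$ are fusible multiples of $2^{-h}$. A non-integer $x\in E_h$ equals $f(y,z)$, where $y\in E_{h-1}$ is less than $x$, and $z$ is either $\infty$ or another such element. Hence $E_h\cap[0,N]$ is computable in time polynomial in $N$ and $2^h$.

For $x\in E_h$, introduce a marking $\langle x,h\rangle$. It is terminal if $x=0$. If $x$ is a positive integer, its only successor is $\langle x-1,0\rangle$. Otherwise its successors are $\langle y,h-1\rangle$ and, if $z<\infty$, $\langle z,h-1\rangle$, for the lexicographically least pair as above. Then $\varphi\langle x,h\rangle=x$.

For every fusible $x$ and every $h$, there is $x'\in E_h$ with

$$x\le x'\le x+4^x(3/4)^h.\tag{5}$$

If $h=0$ or $x=0$, take $x'=\lceil x\rceil$. Otherwise write $x=(y+z+1)/2$ with fusible $y\le z<y+1$. Then $y\le x-\frac12$ and $z<x$, so $(4^y+4^z)/2\le\frac34 4^x$. Applying $f$ to the approximations of $y$ and $z$ in $E_{h-1}$ proves Eq. (5) by induction.

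*Step (ii): a value just above $n+2$.* Fix $n\ge8$. Put $\varepsilon_j=1/(2(j+1)(j+2))$, and let $h_j$ be the least $h$ with $4^{n+2}(3/4)^h\le\varepsilon_j$. Start from $x_0=n+2$. While $x_j\ge n+1$, let $y_j$ be the least element of $E_{h_j}$ greater than $x_j-1$, and set

$$\delta_j=y_j-(x_j-1)\in(0,1],\qquad x_{j+1}=x_j-\delta_j.$$

This process stops at some index $m$. Otherwise the nonincreasing fusible numbers $y_j$ would eventually be constant. Then $\delta_{j+1}=2\delta_j$ for all large $j$, contradicting $\delta_j\le1$.

The least fusible number above $x_j-1$ is at most $n+2$ and at most $x_j-1+\Gamma(n)$. By Eq. (5), $\delta_j\le\Gamma(n)+\varepsilon_j$. Since $\sum_{j<m}\delta_j>1$ and $\sum_j\varepsilon_j=\frac12$, we obtain

$$m>\tfrac12F_{\varepsilon_0}(n-7).\tag{6}$$

For $j<m$, let $L_j$ be a marking with successors $\langle y_j,h_j\rangle$ and $L_{j+1}$, where $L_m=\langle n+1,0\rangle$. Write $\varphi(L_j)=x_j+e_j$, so that $0<e_m\le1$. If $e_{j+1}>0$, all three terms defining $f(y_j,x_{j+1}+e_{j+1})$ exceed $x_j$, and the third equals $x_j+e_{j+1}/2$. Thus $0<e_j\le e_{j+1}/2$, and

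$$n+2<\varphi(L_0)\le n+2+2^{-m}.$$

*Step (iii): comparison with a computation.* For each configuration of a Turing machine $Z$, take a marking whose successors are $\langle n+1,0\rangle$ and the next configuration. Identify halting configurations with $\langle n+1,0\rangle$. A configuration that halts after $\tau$ steps has value $n+2-2^{-\tau}$. Along a non-halting computation, all values are at most $n+2$. Their infimum $b$ satisfies $b\ge f(n+1,b)$, so they all equal $n+2$.

Let $M_0$ have as successors $L_0$ and the initial configuration of $Z$ on input $n$. If $Z$ halts within $m$ steps, then $J(M_0)\le2n+5$. If $Z$ never halts, then $J(M_0)>2n+5$.

All these markings form a single plant. We encode $L_j$ by $(n,j,x_j)$, and write $2^n$, $j$, $2^h$ and the integer $x2^h$ of $\langle x,h\rangle$ in unary. Since $h_j=O(n+\log(j+2))$, the plant is polynomial-time.

*Step (iv): diagonalization.* Suppose that an algorithm decides the problem within a provably total time bound. By the recursion theorem, there is a machine $Z$ that, on input $n$, builds the above marking $M_0$ for itself and runs the algorithm with $\theta=2n+5$. It loops if the answer is yes and halts otherwise.

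The time needed to obtain the answer is bounded by a provably total function of $n$. By Eq. (6), it is less than $m$ for large $n$. A positive answer then implies $J(M_0)>\theta$, and a negative one implies $J(M_0)\le\theta$. Both are contradictions. Finally, if PA proves that an algorithm always terminates, then its worst-case running time is provably total. ∎

**Remark 3.** The non-strict inequality in Theorem 2 is essential. In Step (iii), a configuration has $\varphi<n+2$ exactly when it leads to a halt. Thus $J(M_0)<\theta$ is undecidable, and the rational number of Theorem 1 cannot be computed exactly in general. Further, apply the last step of the proof of Theorem 5 to a two-counter machine whose halting instruction is terminal. The resulting Petri net satisfies Assumption A, and it has a safe nonblocking supervisor exactly when the machine halts. Hence the existence of such a supervisor is undecidable, but becomes decidable once any cost bound is specified.

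## VII. Example: A Release Agent with Unboundedly Many Approvals

This section illustrates Theorems 1 and 3 on a net with one unbounded place, which holds $z$ approvals. While the task is in progress, the agent proposes the following transitions.

| Transition | Probability | Effect |
|---|---|---|
| $t_{\rm req}$ | $1/2$ | obtains one approval |
| $t_{\rm dep}$ | $1/4$ | spends two approvals and deploys, with $g=0$ |
| $t_{\rm side}$ | $1/8$ | spends one approval on an unrelated change |
| $t_{\rm esc}$ | $1/8$ | escalates to a human, with $g=7$ |

No marking is forbidden. The conventional maximally permissive supervisor therefore admits every enabled transition, and its closed loop is infinite.

Consider $V(0)=39/5$, $V(1)=6$ and $V(z)=4$ for $z\ge2$. The weighted sums of positive gains in these three cases are $\frac12\cdot\frac95+\frac18\cdot\frac45$, $\frac12\cdot2$ and $\frac14\cdot4$. All equal $1$, so $J=V$ by Lemma 5. From $z=0$, the supervisor $S^\circ$ reaches three open and two terminal markings. Their five values form a certificate for the bound $39/5$.

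The maximally permissive least-intrusive supervisor of Theorem 3 admits $t_{\rm req}$ and every enabled $t_{\rm dep}$. It admits $t_{\rm esc}$ exactly when $z=0$, and $t_{\rm side}$ exactly when $z\ge3$. It thus reserves two approvals for the deployment.

Suppose instead that approvals arrive uncontrollably with $\mu=1/3$, and that the probability of $t_{\rm req}$ moves to $\bot$. The slack of $V$ is still zero, so the costs and the other decisions are unchanged. Now A2 fails and every closed loop is infinite. Assumption B still holds, however, and the same finite table remains optimal.

## VIII. Conclusion

We have extended least-intrusive supervision to infinite plants when intrusiveness counts inference calls. Under finite precision and boundedly many distinct random events per path, a finite optimal cost is attained on a finite closed loop, and exact cost bounds are decidable for every computable plant. Dropping either assumption, or making admitted calls cheaper than refused ones, gives undecidability. For authorization nets satisfying Assumption B, one computable table is optimal for all numbers of approvals.

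The exact complexity of certification for ordinary Petri nets remains open, since Theorem 2 gives no explicit upper bound to match Theorem 5. It is also open which other classes of environments with recurring random events admit finite certificates.
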